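\documentclass[review]{elsarticle}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\polylog}{polylog}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Tight Round--Memory Trade-off for Black-Box Semigroup Range Queries in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semigroup range query asks for the total weight of the points in an axis-parallel box. For every fixed dimension $d\geq2$, we show that the best randomized algorithm that uses the addition of weights as a black box answers $n$ such queries on $n$ points in
$\Theta(\log_m n+\frac nM\log_m^{d-1}n)$
rounds of massively parallel computation (MPC). Here each machine has $m$ words, $(\log n)^{10d}\leq m\leq n$, and the total memory $M$ is at least a large constant times the input size. The lower bound permits arbitrary encodings of messages, but not subtraction or comparison of weights. The upper bound is attained by a sampled range tree.
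\end{abstract}

\end{frontmatter}

\section{Introduction}
Take $n$ weighted points in $\mathbb{R}^d$ and $n$ axis-parallel boxes, and ask for the total weight inside each box. The total may be a sum, a minimum, or the result of any other commutative and associative operation $\oplus$. These \emph{semigroup range queries} are the main step in building cone-based geometric spanners. In suitable coordinates a cone is an orthant, and the neighbor of its apex is the point of least weight in it.

In the massively parallel computation model ($\mathbf{MPC}$)~\cite{bks}, machines with $m$ words each compute and exchange messages in synchronous rounds. We write $M$ for the total memory, $R$ for the number of rounds, and $C\leq RM$ for the total number of words received. The MapReduce class (MRC)~\cite{ksv} allows $M$ to exceed the input size by a polynomial factor. Throughout, logarithms are binary, $n$ exceeds an absolute constant, and
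\begin{equation}\label{eq:range}
d\geq2,\qquad(\log n)^{10d}\leq m\leq n,\qquad\lambda=\log_m n.
\end{equation}
In the usual case $m=n^\eta$, we have $\lambda=1/\eta$. Hidden constants are absolute unless a parameter is said to be fixed.

Aghamolaei and Ghodsi~\cite{ag} set out to lower the memory of a spanner construction from subquadratic to near-linear without paying in rounds. They build a range tree with very wide nodes in $O(d/\eta)$ rounds and query it in the plane, ignoring polylogarithmic factors in the memory. How many rounds do the queries take in $\mathbb{R}^d$ when memory is counted up to a constant factor? We answer this for \emph{black-box} algorithms, which may compute and communicate in any way but can only apply $\oplus$ to the weights (\Cref{sec:model}).

Under~\eqref{eq:range}, we prove:
\begin{itemize}
\item every black-box algorithm needs $\Omega(\lambda+(\lambda/60)^{d-1}n/M)$ rounds, even if it is randomized (\Cref{thm:lower}), and
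\item a randomized black-box algorithm takes $O(d\lambda+(c\lambda)^{d-1}n/M)$ rounds whenever $M\geq cdn$, where $c$ is an absolute constant (\Cref{thm:upper}).
\end{itemize}
For fixed $d$, the bounds match for every $M\geq cdn$. With linear memory the black-box round complexity is therefore $\Theta(1/\eta^{d-1})$. Bringing it down to the $O(1/\eta)$ rounds of sorting takes $\Theta(n/\eta^{d-2})$ words. For growing $d$ and fixed $\eta\leq1/120$, black-box algorithms achieve polylogarithmic rounds and near-linear memory exactly when $d=O(\log\log n)$. The lower bound also holds in external memory.

Range trees~\cite{afmn} and point--box joins~\cite{hyt} have been studied in $\mathbf{MPC}$ before, and Tao~\cite{tao} solved batched range counting in $O(1)$ rounds with linear memory for fixed $d$ and $\eta$. Our subject is the dependence on $d$, $m$ and $M$ that such bounds hide. The closest lower bound is Chazelle's~\cite{chazelle}: a batch of box queries needs $\Omega(n(\log n/\log\log n)^{d-1})$ semigroup operations for fixed $d$ (see~\cite{afshani} for the online problem). This does not bound communication, since a machine can perform $m^2$ useful operations on $m$ words. For batched reporting in external memory, the high lower bounds of Afshani and van Duijn~\cite{avd} assume a short cache. In $\mathbf{MPC}$ we know of no earlier bound for our problem above the $\Omega(\lambda)$ rounds forced by fan-in~\cite{rvw}. \Cref{table:results} compares the bounds.

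The trade-off is tight for general boxes. For orthants we obtain only a smaller exponent (\Cref{cor:orthant}). We claim no lower bound for unweighted counting or for constructing spanners.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Model & Cost & Bound & References\\
\hline\hline
Sequential & operations & $\Omega(n(\log n/\log\log n)^{d-1})$ & \cite{chazelle}\\
$\mathbf{MPC}$ & rounds & $\Omega(\lambda)$ & fan-in, cf.~\cite{rvw}\\
\hline
$\mathbf{MPC}$ & rounds & $\Omega(\lambda+\lambda^{d-1}n/M)$ & \Cref{thm:lower}\\
$\mathbf{MPC}$ & rounds & $O(\lambda+\lambda^{d-1}n/M)$ & \Cref{thm:upper}\\
\hline
\end{tabular}
\caption{Black-Box Semigroup Queries for Boxes in Fixed Dimension}
\label{table:results}
\end{table}

\section{Preliminaries}
\subsection{Sorting and Prefix Computation in $\mathbf{MPC}$}
\begin{lemma}[\cite{goodrich,gsz}]\label{lem:sort}
Sorting $N$ records of $O(1)$ words, and computing their prefixes under an associative operation, take $O(1+\log_m N)$ rounds and $O(N+m)$ words in total.
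\end{lemma}
Since $m/d\geq\sqrt m$, records of $O(d)$ words need the same number of rounds up to a constant. Ranking within groups, predecessor search, segmented prefixes and copying records all reduce to a constant number of these operations.

\subsection{Range Trees of Large Degree}
A range tree~\cite{bentley} splits each side of a box into canonical intervals. We use degree $b\geq2$. A \emph{block of height $h$} is an integer interval $[jb^h,(j+1)b^h)$, and its parent is the block of height $h+1$ containing it. The \emph{$h$-th digit} of an integer $x$ is $\lfloor x/b^h\rfloor\bmod b$.

An interval $[l,u)$ with $0\leq l\leq u<b^H$ is the disjoint union of the maximal blocks that it contains, all of height less than $H$. The parent of a maximal block meets $[l,u)$ without being contained in it, so it contains $l$ or $u$. The \emph{piece} $(h,\mathrm{left})$ is the union of the maximal blocks of height $h$ whose parent contains $l$. The piece $(h,\mathrm{right})$ is the union of the other maximal blocks of height $h$. We call $l$ the left \emph{anchor} and $u$ the right anchor.

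The pieces partition $[l,u)$. An integer lies in the piece $(h,\sigma)$ exactly when it shares a block of height $h+1$ with the $\sigma$-anchor and its $h$-th digit belongs to an interval of \emph{allowed digits}. This interval, which may be empty, is determined by $l,u,h,\sigma$.

\subsection{Black-Box Algorithms}\label{sec:model}
In the classical semigroup model, weights are indivisible objects that can be copied, sent and added. We use a more permissive model, similar in spirit to the generic group model~\cite{shoup}.

Let $Q\geq n$ bound the number of machines, the number of rounds, and the number of calls to $\oplus$ by one machine in one round. A word has $w\geq20\log Q$ bits, so $O(\log n)$ bits suffice for algorithms with polynomial resources. Each input weight is given to one machine as a \emph{handle}, which is an independent uniformly random word. A call $\oplus(u,v)$ returns a new independent random handle.

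An operand is valid if it is an input handle, or if it is the result of a call with valid operands made in an earlier round or earlier on the same machine. The \emph{support} of the input handle of a point $p$ is $\{p\}$. The result of a call with valid operands has the union of their supports. Other calls return handles that denote nothing.

Apart from this, local computation and messages are arbitrary. For example, a machine may send the exclusive-or of several handles. At the start of each round a machine holds at most $m$ words, including those just received. The lower bound asks only that the output for each nonempty box be a handle whose support is the set of points in the box. Our algorithm moreover adds each weight exactly once, so it is correct in every commutative semigroup. It uses a special symbol for the empty sum.

\subsection{The $\Theta$-Graph}
Cover $\mathbb{R}^d$ by $k$ narrow closed simplicial cones with apex at the origin, each with an axis in its interior. For every point $p$ and every cone translated to $p$, the $\Theta$-graph joins $p$ to the other point of the cone with the smallest projection on the axis. In the plane this is the $\ell_1$ variant of the Yao-graph considered in~\cite{ag}, with $\ell_1$ distances measured along the sides of the cone.

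\begin{lemma}[\cite{rs}]\label{lem:theta}
For fixed $d$ and $0<\epsilon<1$, there are $k=O(\epsilon^{1-d})$ cones for which the $\Theta$-graph of every point set has stretch at most $1+\epsilon$.
\end{lemma}
We do not use the stretch $1+\theta^2/8+o(\theta^2)$ quoted in~\cite{ag} for cones of angle $\theta$. It would give $O(n/\sqrt\epsilon)$ edges in the plane, where $\Omega(n/\epsilon)$ are necessary~\cite{ls}.

\section{Range Queries in $\mathbf{MPC}$}
We first construct an instance with many point--box incidences, of which no machine can handle many at a time. We then derive the lower bound and give the matching algorithm.

\subsection{A Locally Sparse Set of Boxes}
Chazelle's argument~\cite{chazelle} uses boxes any two of which share at most one point. We need more: every set of $O(m)$ points must span an incidence graph of bounded average degree. Put
\[
D=\lfloor(\lambda/60)^{d-1}\rfloor,\qquad\nu=\lfloor\log(n/D)\rfloor,\qquad g=\lceil4\log m\rceil,
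\]
and assume $D\geq1$. By~\eqref{eq:range},
\begin{equation}\label{eq:par}
D\leq m^{1/10},\qquad\nu\geq\tfrac12\log n,\qquad d\leq g\leq5\log m,\qquad D\leq n2^{-\nu}\leq2D.
\end{equation}
A \emph{shape} is a vector $k$ of $d$ nonnegative integers with sum $\nu$. It partitions $[0,1)^d$ into $2^\nu$ \emph{cells} of the form $\prod_i[j_i2^{-k_i},(j_i+1)2^{-k_i})$.

\begin{lemma}\label{lem:shapes}
There are $D$ shapes such that any two distinct cells of these shapes intersect in volume at most $2^{-\nu-g}$.
\end{lemma}
\begin{proof}
There are $\binom{\nu+d-1}{d-1}$ shapes. A shape is determined by its first $d-1$ entries, so at most $2^{d-1}\binom{2g+d-1}{d-1}$ shapes lie within $\ell_1$ distance $2g$ of a given one. A greedy choice therefore finds at least
\[
\prod_{i=1}^{d-1}\frac{\nu+i}{2(2g+i)}\geq\Big(\frac{\nu}{6g}\Big)^{d-1}\geq D
\]
shapes at pairwise distance more than $2g$. Distinct cells of one shape are disjoint. If cells of two chosen shapes $k\neq k'$ meet, their intersection has volume $2^{-\sum_i\max(k_i,k_i')}=2^{-\nu-\lVert k-k'\rVert_1/2}$.
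\end{proof}

From now on, a cell means a cell of one of these $D$ shapes. There are $D2^\nu\leq n$ cells, and each point of the cube lies in $D$ of them. Two points are \emph{adjacent} if they share a cell. A \emph{bad pair} consists of disjoint point sets $X,Y$ with $1\leq|X|=|Y|\leq10m$ such that $X$ is connected under adjacency and each point of $Y$ lies in two distinct cells that both meet $X$.

\begin{lemma}\label{lem:nobad}
There is a set $P\subset[0,1)^d$ with $n/2\leq|P|\leq n$ that contains no bad pair. In particular, two points of $P$ share at most one cell.
\end{lemma}
\begin{proof}
Draw $n$ points independently and uniformly, and fix $r\leq10m$. For a given tree on $r$ of the points, all its edges join adjacent points with probability at most $(D2^{-\nu})^{r-1}$. There are $\binom nr r^{r-2}\leq(en)^r$ such trees. By~\eqref{eq:par}, the expected number of connected sets $X$ of size $r$ is at most $n(2eD^2)^r$.

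Condition on the positions of the points of $X$. At most $rD$ cells meet $X$, and by \Cref{lem:shapes} the region covered twice by them has volume at most $(rD)^22^{-\nu-g}$. The expected number of choices for $Y$ is thus at most
\[
\big(n(rD)^22^{-\nu-g}\big)^r\leq(200D^3/m^2)^r.
\]
Since $D^5\leq\sqrt m$ and $m$ is large, the expected number of bad pairs is at most
\[
n\sum_{r\geq1}(400eD^5/m^2)^r\leq n\sum_{r\geq1}3^{-r}=n/2.
\]
Take an outcome with distinct points, none on the boundary of a cell, and at most $n/2$ bad pairs. Delete one point from each bad pair. Deletion creates no new bad pair. The last assertion is the case $r=1$.
\end{proof}

Connectivity of $X$ is what makes this count work: it leaves a single factor $n$, however large $X$ is. The next proof finds such a set inside any dense subgraph, by combining a random dominating set~\cite{as} with the usual way of connecting it~\cite{dm}. Let $I(S,F)$ be the number of pairs $(p,B)\in S\times F$ with $p\in B$.

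\begin{lemma}\label{lem:sparse}
For every $S\subseteq P$ with $|S|\leq10m$ and every set $F$ of cells,
\[
I(S,F)\leq60|S|+|F|.
\]
\end{lemma}
\begin{proof}
Repeatedly remove a cell of $F$ with at most one remaining point, or a point of $S$ in at most $60$ remaining cells. If all points disappear, the bound follows. Otherwise, let $T$ be a connected component of the remaining points.

For each $p\in T$, choose $60$ remaining cells containing $p$ and another remaining point in each. These $60$ neighbors lie in $T$, and they are distinct because two points share at most one cell. Put each point of $T$ in a set $X_0$ independently with probability $1/12$. Let $X_1$ consist of the points with fewer than two chosen neighbors in $X_0$. A point belongs to $X_1$ with probability
\[
(11/12)^{60}(1+60/11)<7e^{-5}<1/12.
\]
So for some outcome $X=X_0\cup X_1$ has at most $|T|/6$ points. Every point of $T\setminus X$ lies in two distinct cells that meet $X$. In particular, $X$ is nonempty and dominates $T$.

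While $X$ is disconnected, two of its components are at distance at most three, because $T$ is connected and $X$ dominates it. Join them by adding at most two points of $T$. The result is a connected set $X$ with $|X|\leq|T|/2$. Together with any $|X|$ points of $T\setminus X$ it forms a bad pair, contradicting \Cref{lem:nobad}.
\end{proof}

\subsection{A Lower Bound on Rounds and Communication}
Fix the coordinates of the input and the algorithm's own random bits. We give both to all machines for free, so the initial memories hold only the input handles. Draw in advance a handle for each machine, round and call number. With the inputs, there are at most $2Q^3$ handles.

A \emph{phase} is a machine together with an interval of rounds. Its \emph{view} consists of the memory at the start of the first round and the words received before the last round starts, labeled by sender and round. A phase \emph{imports} a handle if it uses it as an operand and the handle was not drawn for one of its own calls. The next lemma replaces the indivisibility assumption. It is an incompressibility argument of the kind used for pebbling~\cite{dnw} and for $\mathbf{MPC}$ with a random oracle~\cite{chs}.

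\begin{lemma}\label{lem:import}
With probability at least $1-1/Q$, all handles are distinct and every phase whose view has $a$ words imports at most $5a$ handles.
\end{lemma}
\begin{proof}
Fix a phase and condition on the handles drawn for its calls. There are at most $(2^w(Q^2+1))^a\leq2^{2wa}$ possible views of $a$ words. Each of them determines the at most $2Q^2$ operands used in the phase. The other handles are independent and uniform. For a fixed view, the probability that at least $5a+1$ of them are among these operands is at most
\[
(4Q^52^{-w})^{5a+1}\leq2^{-w(5a+1)/2}.
\]
A union bound over at most $Q^3$ phases, all $a\geq0$ and all views gives a failure probability of at most $2Q^32^{-w/2}\leq2Q^{-7}$. Two handles coincide with probability at most $4Q^62^{-w}\leq4Q^{-14}$.
\end{proof}

We cut the computation into phases as Hong and Kung do~\cite{hk}. We charge each incidence to the step at which the point is first combined with another one, as in Nechiporuk's bound for monotone circuits (see~\cite{js}).

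\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}. Suppose that a black-box algorithm answers every batch of at most $n$ box queries on at most $n$ points in $\mathbb{R}^d$ with probability at least $1/2$, using at most $R$ rounds, $C$ words of communication and $M\geq n$ words of memory. Then
\begin{equation}\label{eq:lower}
C\geq\frac n{1220}\Big(\Big(\frac\lambda{60}\Big)^{d-1}-615\Big)
\quad\text{and}\quad
R=\Omega\Big(\lambda+\frac nM\Big(\frac\lambda{60}\Big)^{d-1}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The bound on $C$ is trivial if $D=0$. Otherwise, take the points $P$ of \Cref{lem:nobad} and use the cells as queries. Replacing coordinates by ranks makes them fit in a word. Fix a correct execution in which the conclusion of \Cref{lem:import} holds.

Cut the rounds of each machine into phases, closing a phase as soon as the machine has received at least $m$ words in it. Every view has fewer than $2m$ words. The first phases start with at most $n$ words in total. Each later phase starts with at most $m$ words and follows a phase that received at least $m$. Hence the views have at most $n+2C$ words in total. Each phase imports at most $10m$ handles, and there are at most $5(n+2C)$ imports in all.

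For a phase $\phi$, let $S_\phi$ be the set of points $p$ such that $\phi$ imports a handle with support $\{p\}$. Call a handle created in $\phi$ \emph{exported} if it is an output or is imported by another phase. Let $F_\phi$ be the set of cells that contain the support of an exported handle of $\phi$ whose support has at least two points. By \Cref{lem:nobad}, each such handle accounts for at most one cell. Therefore
\[
|S_\phi|\leq10m,\qquad\sum_\phi|S_\phi|\leq5(n+2C),\qquad\sum_\phi|F_\phi|\leq5(n+2C)+n.
\]

Let $B$ be a cell with at least two points and let $p\in P\cap B$. There is a chain of handles $u_0,\ldots,u_r$ from the input handle of $p$ to the output for $B$, in which each handle is an operand of the call that creates the next. Their supports are nested, contain $p$, and lie in $B$. Let $u_i$ be the first whose support has at least two points, and let $\phi$ be the phase that creates it.

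The last of $u_0,\ldots,u_{i-1}$ that was not created in $\phi$ is imported by $\phi$ and has support $\{p\}$. So $p\in S_\phi$. The last of $u_i,\ldots,u_r$ that was created in $\phi$ is exported. So $B\in F_\phi$. There are at least $Dn/2-n$ such pairs $(p,B)$, and \Cref{lem:sparse} gives
\[
Dn/2-n\leq\sum_\phi I(S_\phi,F_\phi)\leq305(n+2C)+n.
\]
Thus $C\geq n(D-614)/1220$, which proves the first bound. Since $C\leq RM$ and $n/M\leq1\leq R$, it follows that $1835R\geq(\lambda/60)^{d-1}n/M$.

Finally, consider an input with one box containing all $n$ points. Apply \Cref{lem:import} to phases of one round, each of which imports at most $5m$ handles. By induction, supports created in round $t$ have at most $(5m)^t$ points. Hence $(5m)^R\geq n$ and $R\geq\lambda/2$.
\end{proof}

\begin{corollary}\label{cor:orthant}
Assume~\eqref{eq:range} and $d\geq4$. For black-box algorithms that answer orthant queries in $\mathbb{R}^d$, the bounds~\eqref{eq:lower} hold with exponent $\lfloor d/2\rfloor-1$ in place of $d-1$.
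\end{corollary}
\begin{proof}
The map $p\mapsto(p,-p)$ turns boxes in dimension $\lfloor d/2\rfloor$ into orthants in dimension at most $d$.
\end{proof}

\begin{corollary}\label{cor:io}
Assume~\eqref{eq:range}. In external memory with $m$ words of internal memory and transfers of $\beta\leq m$ words, a black-box algorithm for $n$ box queries on $n$ points needs at least $n((\lambda/60)^{d-1}-615)/(1220\beta)$ transfers.
\end{corollary}
\begin{proof}
Treat each transfer as a round of one machine, and let $C$ count the words read from the disk. The disk makes no calls to $\oplus$, so the proof of the bound on $C$ applies unchanged.
\end{proof}
For fixed $d$, large $\lambda$ and a tall cache $m\geq\beta^2$, this is $\Omega(\frac n\beta\log_{m/\beta}^{d-1}\frac n\beta)$. The same expression appears in the upper bound of Arge et al.~\cite{arge} for batched range reporting.

\subsection{Sampled Range Tree in the Plane}
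The algorithm follows distribution sweeping~\cite{gtvv,arge}. Sorting at each level of the tree would cost $O(\lambda)$ rounds per level and miss the lower bound by a factor $\lambda$. We instead prepare all levels at once from a sample and link them as in fractional cascading~\cite{cg}. The data can then descend one level in $O(1)$ rounds.

Put $b=\lfloor m^{1/(4d)}\rfloor\geq2$ and $H=\lfloor\log_bn\rfloor+1\leq8d\lambda+1$. The input of a \emph{sweep} is a set of at most $2n$ \emph{items} of $O(d)$ words, each a weighted point or a query. An item has an integer key in $[0,b^{2H+1})$ and an integer position $y\in[0,N)$. Positions are distinct, and $N=O(n)$ is a power of two. For $1\leq h\leq2H+1$, a \emph{node} at level $h$ is a block of keys of height $h$, together with its items. A \emph{$t$-segment} is an interval $[j2^t,(j+1)2^t)$ of positions.

At each level, a point has one of $b^{d-1}$ \emph{colors} and a query has a set of allowed colors. Both can be computed from the item and the level. A query also has an integer $0\leq t\leq\log N$. It asks for the sum, over all levels, of the weights of the points that lie in its node, have an allowed color, and precede it in its $t$-segment.

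Given a sample of the items, a node is \emph{active} if it is the root or its parent contains a sampled item. The items of an active node, ordered by position, form \emph{chunks}: there is a first chunk, possibly empty, and every sampled item starts a new one. An active node with no sampled item is a \emph{leaf}. For each chunk, color and $t$ we define two values.
\begin{itemize}
\item The \emph{summary} is the total weight of the chunk's points of that color in the $t$-segment of its last item.
\item The \emph{carry} is the total weight of the points of that color in earlier chunks of the node that lie in the $t$-segment of the chunk's first item.
\end{itemize}

\begin{algorithm}[h]
\caption{Sweep using a Sampled Range Tree}
\label{alg:sweep}
\begin{algorithmic}[1]
\Require{The items of a sweep}
\Ensure{The sum requested by each query}
\State{Sample each item independently with probability $m^{-1/2}$.}
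\State{From the sample, list the chunks of all active nodes and assign each to an independent random machine.}
\State{Give each chunk, for each active child of its node, the address of the chunk that receives its items.}
\State{Send copies of the items down from the root and keep the summaries.}
\State{Compute all carries from the summaries.}
\State{Send the items down again. Each query adds the contribution of its chunk and of the carries. A leaf handles all lower levels locally.}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
With probability at least $1-n^{-2}$, \Cref{alg:sweep} performs a sweep in $O(d\lambda)$ rounds with $O(dn)$ words in total.
\end{lemma}
\begin{proof}
We first bound the sizes. Each probabilistic estimate below fails with probability at most $n^{-3}$ for suitable constants. The sample has $O(n/\sqrt m)$ items. A given run of $\tau$ consecutive items of a node is unsampled with probability at most $e^{-\tau/\sqrt m}$. There are $O(\log n)$ levels, so a union bound shows that every chunk has $O(\sqrt m\log n)$ items.

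Each level has $O(bn/\sqrt m)$ chunks. The addresses, summaries and carries of a chunk take $O(b^{d-1}\log n)$ words. Over all levels, these tables take
\[
O(b^dn\log^2n/\sqrt m)=O(n\log^2n/m^{1/4})=O(n)
\]
words. A chunk with its items and tables takes $O(d\sqrt m\log n)=o(m/\log n)$ words. With a sufficiently large multiple of $dn/m$ machines, the expected load from all tables and the items of one level is at most $m/10$. By the Chernoff bound, this load is at most $m/2$ for every machine and level.

Next consider a chunk and an active child of its node. No item of the chunk after the first is sampled, so all its items that go to this child enter the same chunk there. That chunk starts at the last sampled item of the child at or before the start of the parent chunk. If there is no such item, or if the parent chunk is a first chunk, it is the child's first chunk. Thus the addresses for all levels come from one batch of predecessor searches, in $O(\lambda)$ rounds by \Cref{lem:sort}. The items find their root chunks in the same way, and then descend one level in $O(1)$ rounds. Items that finish are discarded, and a finished query returns its answer to the machine holding its original.

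Let a chunk start at position $\alpha$, and let $Z$ be the $t$-segment of $\alpha$. If an earlier chunk has a point in $Z$, then its last item is also in $Z$. Hence the carry is the sum of the earlier summaries for the same node, color and segment. One sort and one segmented prefix computation give all carries in $O(\lambda)$ rounds.

Now take a query in this chunk. If its $t$-segment is $Z$, the carries of its allowed colors give exactly the contribution of the earlier chunks. Otherwise its segment begins after $\alpha$, and earlier chunks contribute nothing. All other relevant points of this level are in the chunk itself. A leaf is a single chunk and holds all items of its descendants. So the answers are correct, and the number of rounds is $O(\lambda+H)=O(d\lambda)$.
\end{proof}

\subsection{Box Queries using Sampled Range Trees}
We reduce box queries to sweeps. Rank the last coordinates of the points and of the box endpoints together. Break ties so that a point is in the last side of a box exactly when its position lies strictly between the positions $y^-$ and $y^+$ of the endpoints.

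Let $t$ be largest such that $(y^-,y^+]$ contains a multiple $z$ of $2^t$. This multiple is unique. The \emph{right half} of the side consists of the positions in $[z,y^+)$, which are those preceding $y^+$ in its $t$-segment. The \emph{left half} consists of the positions in $(y^-,z)$, which are those following $y^-$ in its $t$-segment. Reflecting positions by $y\mapsto N-1-y$ gives the left half the form required by a sweep.

A \emph{job} consists of sides $\sigma_1,\ldots,\sigma_d\in\{\mathrm{left},\mathrm{right}\}$ and heights $h_1,\ldots,h_{d-2}\geq0$ with $h_1<H$ and $h_{i+1}\leq h_i+1$.

\begin{algorithm}[h]
\caption{Box Queries in $\mathbf{MPC}$}
\label{alg:box}
\begin{algorithmic}[1]
\Require{$n$ weighted points and $n$ boxes in $\mathbb{R}^d$}
\Ensure{The total weight in each box}
\For{each job, as many \textbf{in parallel} as the memory permits}
\State{Put all points and boxes in one group.}
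\For{$i=1$ to $d-1$}
\State{In each group, rank the points from $0$ by coordinate $i$, and replace side $i$ of each box by the interval of ranks that it covers.}
\State{Let $x$ be the rank of a point, or the $\sigma_i$-anchor of a box.}
\If{$i\leq d-2$}
\State{Split each group according to $\lfloor x/b^{h_i+1}\rfloor$.}
\State{Each point records the $h_i$-th digit of $x$. Each box records the allowed digits of its piece $(h_i,\sigma_i)$.}
\EndIf
\EndFor
\State{Number the groups from $0$. Give the items of group $\gamma$ the keys $\gamma b^H+x$.}
\State{Run \Cref{alg:sweep} for the half $\sigma_d$ of each box.}
\EndFor
\State{\Return for each box the sum of its answers over all jobs.}
\end{algorithmic}
\end{algorithm}

At a level $h\leq H$ of the sweep, the color of a point consists of its $d-2$ recorded digits and the $(h-1)$-th digit of $x$. A box allows a color if it allows the recorded digits and its piece $(h-1,\sigma_{d-1})$ allows the last digit. At higher levels no color is allowed. There are at most $2n<b^{H+1}$ groups, so the keys are in the required range.

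\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, under~\eqref{eq:range} and for $M\geq cdn$, the black-box \Cref{alg:box} answers $n$ box queries on $n$ points in $\mathbb{R}^d$ with probability at least $1-1/n$, using
\[
R=O\Big(d\lambda+\frac nM(c\lambda)^{d-1}\Big)
\quad\text{and}\quad C=O\big(n(c\lambda)^{d-1}\big).
\]
\end{theorem}
\begin{proof}
Fix a point $p$ and a box $B$ that are in the same group at the start of iteration $i\leq d-2$. They stay together, with the new digit of $p$ allowed by $B$, exactly when the rank of $p$ lies in the piece $(h_i,\sigma_i)$ of $B$. This happens for one choice of $(h_i,\sigma_i)$ if $p$ is in side $i$ of $B$, and for none otherwise. The new group has at most $b^{h_i+1}$ points, so a nonempty piece in the next coordinate has height at most $h_i+1$. Thus the jobs cover all relevant choices.

In the same way, side $d-1$ selects one value of $\sigma_{d-1}$ and one level of the sweep, and side $d$ selects one half. The weight of $p$ is therefore added exactly once if $p\in B$, and never otherwise.

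The numbers $h_i-2i$ are strictly decreasing and lie in $[-2d,H)$. Since $H+2d\leq11d\lambda$, the number of jobs satisfies
\[
J\leq2^d\binom{H+2d}{d-2}\leq2^d(90\lambda)^{d-2}\leq n.
\]
By \Cref{lem:sort,lem:sweep}, a job takes $O(d\lambda)$ rounds and $O(dn)$ words, and all jobs succeed with probability at least $1-1/n$. We can run $\min(J,\Omega(M/(dn)))$ jobs at a time. Copying the input to them and adding their answers to the running totals take $O(\lambda)$ rounds. Hence $R=O(d\lambda+d^2\lambda Jn/M)$ and $C=O(d^2\lambda Jn)$, as claimed.
\end{proof}

\begin{corollary}\label{cor:tight}
Assume~\eqref{eq:range}, and consider randomized black-box algorithms for $n$ box queries on $n$ points.
\begin{enumerate}
\item For fixed $d$ and $M\geq cdn$, the optimal number of rounds is $\Theta(\lambda+\lambda^{d-1}n/M)$.
\item For $m=n^\eta$ with fixed $0<\eta\leq1/120$, there is an algorithm with $\polylog n$ rounds and $n\polylog n$ words if and only if $d=O(\log\log n)$. For every $d$ allowed by~\eqref{eq:range}, $O(d)$ rounds suffice with $n^{1+o(1)}$ words.
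\end{enumerate}
\end{corollary}
\begin{proof}
The first part combines \Cref{thm:lower,thm:upper}. In the second, $\lambda\geq120$ is a constant, so \Cref{thm:lower} gives $RM/n=\Omega(2^d)$. \Cref{thm:upper} gives $O(d)$ rounds with $2^{O(d)}n$ words, and~\eqref{eq:range} implies $d=o(\log n)$.
\end{proof}
So, for black-box algorithms, box queries separate near-linear memory from the polynomial memory of MRC once $d$ grows faster than $\log\log n$.

\subsubsection{An $\mathbf{MPC}$ Algorithm for the $\Theta$-Graph}
Spanners of a different kind can be built with linear memory from well-separated pair decompositions~\cite{os}. \Cref{alg:box} builds the cone-based spanner itself, in every fixed dimension. We assume that a linear function of a point can be stored in $O(1)$ words.

\begin{theorem}\label{thm:theta}
Assume~\eqref{eq:range}, and fix $d$ and $\epsilon\in(0,1)$. With probability $1-O(1/n)$, a $\Theta$-graph of stretch $1+\epsilon$ on $n$ points in $\mathbb{R}^d$ can be built in $O(\lambda^{d-1})$ rounds with $O(n)$ words in total.
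\end{theorem}
\begin{proof}
Take the $O(1)$ cones of \Cref{lem:theta}. For each cone, use the linear functions defining its facets as coordinates, so that its translates become orthants. Give each point a weight consisting of its projection on the axis and its index, and let $\oplus$ retain the two smallest such pairs. These weights take $O(1)$ words, which changes only the constants in \Cref{thm:upper}. In the orthant with apex $p$, the smallest pair belongs to $p$. The second smallest, if it exists, identifies the neighbor of $p$.
\end{proof}

\end{document}
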